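# A coded exponential transformation for positive signomial terms

Claude

*Autonomous unpublished manuscript*

For a positive signomial term, the exponential transformation (ET) is known to be at least as tight as every negative power transformation on the same grid. Here the ET is itself tightened, without new grid points, by discarding some of its convex pieces. Let $n$ variables have positive powers, with powers and bound ratios in fixed ranges, and let each have a geometric or equidistant grid with an even number $N$ of segments. An underestimator that is nowhere weaker than the ET then has a polynomial-size formulation with $n\log_2(N/2+1)+O(n/N^2+\log(nN))$ binary variables, compared with $n\log_2N$ for the ET. Up to the error term, no equally tight mixed integer convex relaxation has fewer integer variables. For $(x_1\cdots x_n)^p$ on a cube with a fine geometric grid and sufficiently large $n$, the logarithmic error at most points is less than a tenth of that of the cellwise convex envelope. For the same term, the least worst-case error attainable with $n\log_2N$ integer variables is determined asymptotically.

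**Keywords:** signomial functions; convex underestimators; exponential transformation; MINLP; covering codes

**AMS Subject Classification:** 90C26; 90C11; 90C30

## 1. Introduction

A positive signomial term can be relaxed by transforming its variables one at a time and interpolating the inverse transformations on a grid. Lundell and Westerlund [10, Theorems 4.2 and 4.3, Corollary 4.4] proved that the exponential transformation (ET) is at least as tight as every negative power transformation (NPT), and that it is their limit. The positive power transformation (PPT) is compared with both in [9], and general transformations are studied in [3]. Other relaxations applicable to such terms are given in [5–7,16].

Single-variable transformations produce one convex piece for each cell of the grid, so they cannot exceed the convex envelope on that cell. In this paper it is shown that, on fine regular grids in high dimension, almost all pieces of the ET can be removed. Their removal raises the underestimator and saves almost one binary variable for each transformed variable. This saving is asymptotically the largest possible. The retained cells form a covering code, so the result is called the coded exponential transformation (CET).

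Section 2 defines the CET and illustrates it. Section 3 introduces the class of competing relaxations and the tools taken from earlier work. The main theorem and its converse are proved in Section 4. The underestimation errors are compared in Section 5, and Section 6 concludes the paper.

## 2. Transformation of positive signomial terms

The term considered is

$$s(\boldsymbol x)=r(\boldsymbol x)\prod_{i=1}^n x_i^{p_i},\qquad r(\boldsymbol x)=c\prod_{i=n+1}^I x_i^{p_i},$$

where $c>0$, $p_i>0$ for $i\le n$, and $p_i<0$ for $i>n$. Its domain is the box $B=\prod_i[\underline x_i,\overline x_i]$, with $0<\underline x_i<\overline x_i$.

### 2.1 *The ET as a minimum of convex pieces*

Each variable $x_i$, $i\le n$, has grid points $\underline x_i=y_{i0}<\dots<y_{iN_i}=\overline x_i$ and segment lengths $h_{ij}=y_{ij}-y_{i,j-1}$. Let $\ell_{ij}$ be the affine function agreeing with $\ln x$ at $y_{i,j-1}$ and $y_{ij}$. By concavity, the piecewise linear interpolant of the logarithm is $\hat X_i=\min_j\ell_{ij}$.

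A cell is identified with its vector $\boldsymbol j=(j_1,\dots,j_n)$ of segment indices. The ET underestimator is

$$\hat s_{\rm E}(\boldsymbol x)=r(\boldsymbol x)\exp\Big(\sum_{i=1}^n p_i\hat X_i(x_i)\Big)=\min_{\boldsymbol j}s_{\boldsymbol j}(\boldsymbol x),$$

where

$$s_{\boldsymbol j}(\boldsymbol x)=r(\boldsymbol x)\exp\Big(\sum_{i=1}^n p_i\ell_{ij_i}(x_i)\Big).\tag{1}$$

Every piece $s_{\boldsymbol j}$ is convex on all of $B$. If $\hat s_{\rm P}$ is any NPT underestimator on the same grid, the theorem of [10] states that $\hat s_{\rm P}\le\hat s_{\rm E}$.

### 2.2 *Discarding cells*

**DEFINITION 2.1 (CET)** *For a nonempty set $\mathcal C$ of cells, let $\hat s_{\mathcal C}=\min_{\boldsymbol j\in\mathcal C}s_{\boldsymbol j}$. The set $\mathcal C$ is valid, and $\hat s_{\mathcal C}$ is a CET underestimator, if $\hat s_{\mathcal C}\le s$ on $B$.*

Clearly $\hat s_{\mathcal C}\ge\hat s_{\rm E}$. In the interior of a cell, the piece belonging to that cell is the unique smallest one. The inequality is therefore strict in the interior of every discarded cell.

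**DEFINITION 2.2** *A grid is $k$-regular, $k>1$, if consecutive points satisfy $y_j\le ky_{j-1}$ and consecutive segments satisfy $1/k\le h_{j+1}/h_j\le k$.*

A geometric grid with ratio $k$ is $k$-regular. An equidistant grid with step $h$ is $(1+h/\underline x)$-regular.

### 2.3 *An illustrative example*

*Example 2.3* Let $s=x_1x_2x_3x_4x_5$, with the grid $1,2,4,\dots,2^N$, $N\ge4$, for each variable. Discard every cell for which $\sum_i j_i$ is odd and $2\le j_i\le N-1$ for all $i$.

At $x=(1+\lambda)y$ in a segment $[y,2y]$, the interpolation error is $\epsilon(\lambda)=\ln(1+\lambda)-\lambda\ln2$. Using the lower of the two neighbouring chords raises the interpolant by

$$\min\{\lambda,(1-\lambda)/2\}\ln2\le5\epsilon(\lambda).$$

Since $\epsilon$ is concave and vanishes at both endpoints, this inequality needs checking only at $\lambda=1/3$, where it reads $4\le(4/3)^5$.

At a point of a discarded cell, make this change in the variable with the smallest error. The new cell is retained, and the increase is at most the sum of the five errors. The retained set is thus valid.

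If $\boldsymbol y$ is the lower corner of a discarded cell, the values at $\frac43\boldsymbol y$, divided by $s(\boldsymbol y)$, are as follows.

| NPT, $Q=-1$ | ET | Any convex underestimator on the cell | CET | $s$ |
|---|---|---|---|---|
| $(6/5)^5\approx2.49$ | $2^{5/3}\approx3.17$ | at most $10/3$ | $4$ | $(4/3)^5\approx4.21$ |

For the third entry, express the point using total weight $1/3$ on the vertices with one upper coordinate and $2/3$ on those with two.

## 3. Other relaxations and techniques

The CET will be compared with all relaxations of the following kind.

**DEFINITION 3.1** *A mixed integer convex relaxation of $s$ with $m$ integer variables is a set*

$$R=\{(\boldsymbol x,t)\in B\times\mathbb R:\ (\boldsymbol x,t,\boldsymbol w,\boldsymbol z)\in\mathcal K\text{ for some real }\boldsymbol w\text{ and }\boldsymbol z\in\mathbb Z^m\},$$

*where $\mathcal K$ is convex and $R$ contains the graph of $s$. Its underestimator is $\hat s(\boldsymbol x)=\inf\{t:(\boldsymbol x,t)\in R\}$.*

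The dimension and description of $\mathcal K$ are unrestricted. With the logarithmic formulation of Vielma and Nemhauser [14], the ET uses $\sum_i\lceil\log_2N_i\rceil$ binary variables. Its only nonlinear constraint is the convex inequality

$$t\ge r(\boldsymbol x)\exp\Big(\sum_{i=1}^np_iX_i\Big).\tag{2}$$

The lower bounds rest on the following form of the midpoint argument of Lubin, Vielma and Zadik [8]. Put $\Lambda=\sum_{i\le n}p_i\ln(\overline x_i/\underline x_i)$.

**LEMMA 3.2** *Let $\hat s$ belong to a relaxation with $m$ integer variables, let $\tau>0$, and fix the variables with negative powers. The remaining box can be divided into at most $2^m(1+\Lambda/\tau)$ classes such that any two points in one class satisfy*

$$\hat s\Big(\frac{\boldsymbol x+\boldsymbol x'}2\Big)<\mathrm e^{\tau^2/8}\sqrt{s(\boldsymbol x)s(\boldsymbol x')}.$$

*Proof* For each $\boldsymbol x$, choose $\boldsymbol w,\boldsymbol z$ representing $(\boldsymbol x,s(\boldsymbol x))$. Classify $\boldsymbol x$ by $\boldsymbol z$ modulo 2 and by $\lfloor(\ln s(\boldsymbol x)-\min\ln s)/\tau\rfloor$. Within a class, the midpoint of two representations lies in $\mathcal K$ and has integer $\boldsymbol z$. The left-hand side is therefore at most

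$$\tfrac12\big(s(\boldsymbol x)+s(\boldsymbol x')\big)<\cosh(\tau/2)\sqrt{s(\boldsymbol x)s(\boldsymbol x')},$$

and $\cosh(\tau/2)\le\mathrm e^{\tau^2/8}$. ■

The construction borrows several ideas. Random selection of representatives is standard in source coding [13] and for covering codes [2]. Combining a doubled scalar alphabet with a code is the principle of trellis coded quantization [11]. Exponential tilting is used to count lattice points in [12], and the modelling of Boolean circuits by linear inequalities is classical, see [15]. The following tail bound is also needed.

**THEOREM 3.3 (Bellare and Rompel [1])** *Let $d\ge4$ be even, and let $Y$ be a sum of $d$-wise independent random variables in $[0,1]$, with $\mathbb EY=\mu$. For $a>0$,*

$$\mathbb P(|Y-\mu|\ge a)\le8\Big(\frac{d\mu+d^2}{a^2}\Big)^{d/2}.$$

## 4. Theoretical comparison of the CET and ET

Three lemmas lead to the main theorem. The first shows that, on a fine regular grid, each variable has almost one bit of freedom in its choice of chord. Entropy is measured with natural logarithms, $C$ denotes an absolute constant, and

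$$b(k)=\max\{k^{-3},\,1-6(1-k^{-3})^2\}.$$

**LEMMA 4.1** *Let $\ell_1,\dots,\ell_N$ be the chords of a $k$-regular grid, and put $\ell_0=\ell_1$ and $\ell_{N+1}=\ell_N$. For every $x\in[y_0,y_N]$ there is a distribution $\nu$ on $\{0,\dots,N+1\}$ with*

$$\sum_j\nu_j\ell_j(x)\le\ln x\qquad\text{and}\qquad H(\nu)\ge b(k)\ln2 .$$

*Proof* The negative of the second divided difference of the logarithm is

$$D(a_1,a_2,a_3)=\int_0^\infty\frac{\mathrm dt}{(a_1+t)(a_2+t)(a_3+t)}.$$

It is symmetric, decreasing in each argument, and homogeneous of degree $-2$. Write $x=y_{j-1}+\lambda h_j$ with $0\le\lambda\le1$, and put $\kappa=h_j^2D(y_{j-1},x,y_j)$. Then

$$\ln x-\ell_j(x)=\kappa\lambda(1-\lambda).\tag{3}$$

For $j>1$ and $j<N$, respectively,

$$\begin{aligned}\ell_{j-1}(x)-\ell_j(x)&=D(y_{j-2},y_{j-1},y_j)(h_{j-1}+h_j)h_j\lambda,\\ \ell_{j+1}(x)-\ell_j(x)&=D(y_{j-1},y_j,y_{j+1})(h_j+h_{j+1})h_j(1-\lambda).\end{aligned}$$

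The first value of $D$ equals $k^2D(ky_{j-2},ky_{j-1},ky_j)\le k^2D(y_{j-1},x,y_j)$. The second is at most $D(y_{j-1},x,y_j)$. Both sums of lengths are at most $2kh_j$. Hence

$$\ell_{j-1}(x)-\ell_j(x)\le2k^3\kappa\lambda,\qquad \ell_{j+1}(x)-\ell_j(x)\le2k^3\kappa(1-\lambda).\tag{4}$$

For the repeated end chords the differences vanish, so (4) holds for all $j$.

With $\theta=k^{-3}$, choose

$$\nu_{j-1}=\tfrac12\theta(1-\lambda)^2,\qquad \nu_{j+1}=\tfrac12\theta\lambda^2,\qquad \nu_j=1-\nu_{j-1}-\nu_{j+1}.$$

For $\theta=1$ these are the quadratic B-spline weights. By (4), the mean chord value exceeds $\ell_j(x)$ by at most $\kappa\lambda(1-\lambda)$. The first claim follows from (3).

For the entropy, put $u=\lambda(1-\lambda)$, $\omega=1-\theta$ and $v=\omega+2\theta u$, so that $2\nu_j=1+v$. Then

$$H(\nu)-\ln2=\theta G-\tfrac12(1-2u)\theta\ln\theta-\tfrac12(1+v)\ln(1+v),$$

where $G=-(1-\lambda)^2\ln(1-\lambda)-\lambda^2\ln\lambda$. Applying $-\ln(1-t)\ge t+t^2/2+t^3/3$ to both logarithms gives $G\ge u+\frac43u^2$. Also $-\ln\theta\ge\omega$ and $(1+v)\ln(1+v)\le v+v^2/2$. Therefore

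$$\begin{aligned}H(\nu)-\ln2&\ge\tfrac43\theta u^2-\theta^2u^2-2\theta\omega u-\tfrac34\omega^2\\&\ge\theta\big(\tfrac13u^2-2\omega u\big)-\tfrac34\omega^2\ \ge\ -4\omega^2 .\end{aligned}$$

Since $4<6\ln2$, this gives $H(\nu)\ge(1-6\omega^2)\ln2$.

Taking $\theta=1$ in this calculation shows that the B-spline weights have entropy at least $\ln2$. The distribution $\nu$ is a mixture of those weights, with coefficient $\theta$, and a point mass. Concavity of entropy thus also gives $H(\nu)\ge\theta\ln2$. ■

The second lemma turns an inequality for the mean into a count.

**LEMMA 4.2** *Let $S(\boldsymbol j)=\sum_{i=1}^nf_i(j_i)$ on $J_1\times\dots\times J_n$, where $|J_i|\le q$. If $S$ has nonpositive mean under a distribution of entropy $H$, then*

$$|\{\boldsymbol j:S(\boldsymbol j)\le0\}|\ge\frac{\mathrm e^H}{144(nq)^6}.$$

*Proof* If $\min S=0$, the distribution is supported on $\{S=0\}$, which then has at least $\mathrm e^H$ elements. Assume $\min S<0$.

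For $\beta\ge0$, let $Z=\sum_{\boldsymbol j}\mathrm e^{-\beta S(\boldsymbol j)}$ and $\mathbb P(\boldsymbol j)=\mathrm e^{-\beta S(\boldsymbol j)}/Z$. Gibbs' inequality and the hypothesis give $Z\ge\mathrm e^H$. Take $\beta=0$ if the uniform mean of $S$ is nonpositive. Otherwise choose, by continuity, $\beta>0$ with $\mathbb ES=0$. Under $\mathbb P$ the coordinates are independent, and a minimizer of $f_i$ has probability at least $1/q$.

Let $\mu=\max_i(\mathbb Ef_i-\min f_i)$. Jensen's inequality gives

$$\mathbb E(\mathbb ES-S)_+\ge\max_i\mathbb E(\mathbb Ef_i-f_i)_+\ge\mu/q,$$

while $\mathbb ES-S\le n\mu$. Since $\mathbb ES\le0$, it follows that

$$\mathbb P(S\le0)\ge1/(nq).\tag{5}$$

This is also true if $\mu=0$, when $S$ is constant. For $\beta=0$ the lemma follows from (5).

For $\beta>0$, put $Y_i=\beta(f_i-\min f_i)$. Then $\mathbb P(Y_i>t)\le q\mathrm e^{-t}$, so $\mathbb EY_i^2\le2q$ and $\operatorname{Var}(\beta S)\le2nq$. Cantelli's inequality yields $\mathbb P(\beta S>-1)\ge1/(3nq)$.

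Let $a=\ln(12n^3q^3)$, and draw $\boldsymbol j,\boldsymbol j'$ independently from $\mathbb P$. With probability at least

$$\frac1{3n^2q^2}-2nq\,\mathrm e^{-a}=\frac1{6n^2q^2},$$

one has $\beta S(\boldsymbol j)>-1$ and $S(\boldsymbol j')\le0$, and all $2n$ values $Y_i$ are at most $a$.

Change $\boldsymbol j$ into $\boldsymbol j'$ one coordinate at a time, in a fixed order. Each of the $n+1$ vectors has distribution $\mathbb P$. On the event above, the first vector with $S\le0$ satisfies $\beta S\ge-a$. Consequently

$$\mathbb P(-a\le\beta S\le0)\ge1/(12n^3q^2).$$

Each vector in this last event has probability at most $\mathrm e^{a-H}$, which gives the count. ■

The third lemma selects the pieces and formulates the relaxation. It is stated for arbitrary affine functions, with $s_{\boldsymbol j}$ and $\hat s_{\mathcal C}$ defined as in (1) and Definition 2.1.

**LEMMA 4.3** *For $i\le n$, let $\ell_{ij}$, $j\in J_i$, be affine functions, where repetitions are allowed, $|J_i|\le q$ and $q\ge2$. Suppose that for every $x\in[\underline x_i,\overline x_i]$ some distribution $\nu$ on $J_i$ has entropy at least $\eta_i\ge0$ and satisfies $\sum_j\nu_j\ell_{ij}(x)\le\ln x$. Then there are an integer*

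$$m\le\frac1{\ln2}\sum_{i=1}^n(\ln|J_i|-\eta_i)+C\ln(nq)$$

*and a set $\mathcal C\subseteq\prod_iJ_i$, independent of the powers, with $|\mathcal C|\le2^m$ and $\hat s_{\mathcal C}\le s$. The epigraph of $\hat s_{\mathcal C}$ has a formulation with $m$ binary variables, the constraint (2), and a number of additional continuous variables and linear constraints polynomial in $n$ and $q$.*

*Proof* Put $M=\prod_i|J_i|$. For a point $\boldsymbol x$ and positive powers $p_1,\dots,p_n$, consider

$$V=\Big\{\boldsymbol j:\sum_ip_i\big(\ell_{ij_i}(x_i)-\ln x_i\big)\le0\Big\}.$$

It suffices that $\mathcal C$ meets every such set. Lemma 4.2, applied to the product of the given distributions, shows that

$$|V|\ge v:=\frac{\exp(\sum_i\eta_i)}{144(nq)^6}.$$

The set $V$ is determined by the signs of $M$ linear functions of the $2n+1$ quantities $p_ix_i$, $p_i$ and $\sum_ip_i\ln x_i$. An arrangement of $M$ hyperplanes in dimension $L$ has at most $\sum_{l\le L}2^l\binom Ml\le(2M+1)^L$ faces. There are thus at most $(2M+1)^{2n+1}$ different sets $V$.

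Let $d$ be the least even integer with $d\ge4+(2n+1)\log_2(2M+1)$, and let $m=\lceil\log_2(16dM/v)\rceil$. This $m$ satisfies the stated bound.

Put $a=\lceil\log_2(2nq)\rceil$ and $g=\max\{m,na\}$, and identify the field with $2^g$ elements with strings of $g$ bits. Choose a polynomial of degree less than $d$ over this field uniformly at random. Define $F:\{0,1\}^m\to\prod_iJ_i$ by padding the input with zeros, evaluating the polynomial, and reducing the $i$th block of $a$ output bits modulo $|J_i|$.

The values of $F$ are $d$-wise independent. Each takes any prescribed value with probability at least $(1-\frac1{2n})^n/M\ge1/(2M)$. The number of inputs mapped into a given $V$ therefore has mean $\mu\ge8d$. By Theorem 3.3, it is zero with probability at most

$$8(d/\mu+d^2/\mu^2)^{d/2}\le8\cdot2^{-d}.$$

With probability at least $1/2$, the range of $F$ consequently meets every $V$. Fix such an $F$ and let $\mathcal C$ be its range.

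The indicators $w_{ij}$ of $F(\boldsymbol z)_i=j$ are computed by a circuit of AND and NOT gates of size polynomial in $n$ and $q$, using Horner's rule, division and comparison. Give each gate a continuous variable $w$. Impose $w=1-w'$ for a NOT gate, and

$$w\ge0,\qquad w\le w',\qquad w\le w'',\qquad w\ge w'+w''-1$$

for an AND gate. For binary $\boldsymbol z$, these constraints force the correct value at every gate. Writing $\ell_{ij}(x)=\alpha_{ij}x+\gamma_{ij}$, add

$$x_i=\sum_jx_{ij},\qquad \underline x_iw_{ij}\le x_{ij}\le\overline x_iw_{ij},\qquad X_i=\sum_j(\alpha_{ij}x_{ij}+\gamma_{ij}w_{ij}).$$

For each binary $\boldsymbol z$, constraint (2) now reads $t\ge s_{F(\boldsymbol z)}(\boldsymbol x)$. The union over $\boldsymbol z$ is the required epigraph. ■

The comparison of [10] can now be extended beyond the ET.

**THEOREM 4.4** *Let all $n$ grids be $k$-regular, and put $q=2+\max_iN_i$. There is a set $\mathcal C$ of cells, depending only on the grids, such that*

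$$\hat s_{\rm P}\le\hat s_{\rm E}\le\hat s_{\mathcal C}\le s\qquad\text{on }B.$$

*The CET has a formulation of size polynomial in $n$ and $q$, whose only nonlinear constraint is (2), with*

$$m\le\sum_{i=1}^n\log_2(N_i+2)-n\,b(k)+C\ln(nq)\tag{6}$$

*binary variables. Moreover, $|\mathcal C|\le2^m$, and $\hat s_{\mathcal C}>\hat s_{\rm E}$ in the interior of every cell outside $\mathcal C$.*

*Proof* By Lemma 4.1, Lemma 4.3 applies with $J_i=\{0,\dots,N_i+1\}$ and $\eta_i=b(k)\ln2$. Replacing the indices $0$ and $N_i+1$ by $1$ and $N_i$ changes none of the pieces and produces a valid set of cells. The comparison with $\hat s_{\rm E}$ was established in Section 2.2, and the first inequality is that of [10]. ■

The converse holds for every grid and every relaxation in Definition 3.1.

**THEOREM 4.5** *Put $h_i=\min_jh_{ij}$ and $\tau=2\min_{i\le n}\sqrt{p_i}\,h_i/\overline x_i$. If a mixed integer convex relaxation with $m$ integer variables satisfies $\hat s\ge\hat s_{\rm E}$ on $B$, then*

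$$m\ge\sum_{i=1}^n\log_2\big(\lfloor N_i/2\rfloor+1\big)-\log_2(1+\Lambda/\tau).\tag{7}$$

*Proof* Fix the variables with negative powers, and consider the $\prod_i(\lfloor N_i/2\rfloor+1)$ grid vertices whose indices are all even. Let $\boldsymbol x\ne\boldsymbol x'$ be two of them, with $x_i<x_i'$, say. Some grid point $y$ between $x_i$ and $x_i'$ has distance at least $h_i$ from both.

Since $D\ge1/(2\overline x_i^2)$ on this grid, the slope of $\hat X_i$ drops at $y$ by at least $h_i/\overline x_i^2$. Thus $\hat X_i(x)+(h_i/\overline x_i^2)(x-y)_+$ is concave, and

$$\hat X_i\Big(\frac{x_i+x_i'}2\Big)-\frac{\ln x_i+\ln x_i'}2\ge\frac{h_i}{2\overline x_i^2}\min\{y-x_i,\,x_i'-y\}\ge\frac{\tau^2}{8p_i}.$$

The corresponding differences in the other variables are nonnegative. Hence

$$\hat s_{\rm E}\Big(\frac{\boldsymbol x+\boldsymbol x'}2\Big)\ge\mathrm e^{\tau^2/8}\sqrt{s(\boldsymbol x)s(\boldsymbol x')}.$$

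No two of these vertices can lie in the same class of Lemma 3.2, which proves (7). ■

**COROLLARY 4.6** *Fix $K\ge2$, and suppose $1/K\le p_i\le K$ and $1+1/K\le\overline x_i/\underline x_i\le K$ for $i\le n$. Let each grid be geometric or equidistant with $N$ segments, $N$ even. The least number of integer variables in a mixed integer convex relaxation that is everywhere at least as tight as the ET is*

$$n\log_2(N/2+1)+O_K\big(n/N^2+\ln(nN)\big),$$

*and the CET attains this estimate.*

*Proof* The grids are $k$-regular with $k=1+O_K(1/N)$, so $b(k)\ge1-O_K(N^{-2})$. Also $\Lambda/\tau=O_K(nN)$. The claim follows from (6) and (7). ■

## 5. Comparisons of the underestimation errors

In this section $s=(x_1\cdots x_n)^p$ on $[\underline x,\overline x]^n$, with $p>0$ and the interval fixed. Each variable has a geometric grid with $N$ segments. Put $\Delta=\ln(\overline x/\underline x)$ and $\delta=\Delta/N$.

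The error of an underestimator $\hat s$ is $\ln(s/\hat s)$, taken to be infinite where $\hat s\le0$. Volumes are measured in the coordinates $\ln x_i$. The notation $o(1)$ refers to the iterated limit in which first $n\to\infty$ and then $N\to\infty$.

Let $\psi(z)=\mathrm e^z-1-z$. The tangent to the logarithm at $\mathrm e^a$ is

$$T_a(x)=\ln x+\psi(\ln x-a).\tag{8}$$

For $\varphi=\psi$ or $\varphi=\ln\cosh$, Markov's inequality and Laplace's method give

$$\operatorname{vol}\Big\{\boldsymbol z:\sum_i\varphi(z_i)\le n\rho\Big\}^{1/n}\le\mathrm e^{1/2}\int_{\mathbb R}\mathrm e^{-\varphi(z)/(2\rho)}\,\mathrm dz\sim\sqrt{4\pi\mathrm e\rho}\qquad(\rho\to0).\tag{9}$$

### 5.1 *The error at typical points*

An underestimator is called cellwise convex if, in the interior of each cell, it agrees with a convex underestimator of $s$ on that cell. Examples are the NPT, PPT, ET and the cellwise convex envelope.

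**THEOREM 5.1** *Let $\xi>0$, let $N$ be fixed and sufficiently large, and let $\mathcal C$ be given by Theorem 4.4. For all sufficiently large $n$, outside a set whose share of the volume is exponentially small in $n$, every cellwise convex underestimator $\hat s$ satisfies*

$$\ln\frac{s}{\hat s_{\mathcal C}}\le\Big(\frac32-\frac{12}{\pi\mathrm e}+\xi\Big)\ln\frac s{\hat s}.$$

*Here $3/2-12/(\pi\mathrm e)\approx0.0948$.*

*Proof* On a segment $\ln x\in[a,a+\delta]$, the interpolation error is $\frac12(\ln x-a)(a+\delta-\ln x)+O(\delta^3)$. Its mean is $(1+o(1))\delta^2/12$. Its maximum $\bar\epsilon=(1+o(1))\delta^2/8$ is the same on every segment. Each chord therefore has the form $T_{a_j}-\bar\epsilon$, and (8) gives

$$\ln\frac s{\hat s_{\mathcal C}}=np\bar\epsilon-p\min_{\boldsymbol j\in\mathcal C}\sum_i\psi(\ln x_i-a_{j_i}).$$

Fix a small $\zeta>0$ and put $\rho=(1-\zeta)\delta^2/(\pi\mathrm e)$. By (6), $|\mathcal C|^{1/n}\le(1+o(1))N/2$. By (9), the minimum is at most $\rho n$ on a share of the volume no larger than $(\sqrt{1-\zeta}+o(1))^n$. Elsewhere,

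$$\ln\frac s{\hat s_{\mathcal C}}\le np\delta^2\Big(\frac18-\frac{1-\zeta}{\pi\mathrm e}+o(1)\Big).\tag{10}$$

Now consider an interior point of a cell with lower corner $\boldsymbol y$, and let $\boldsymbol\lambda\in[0,1]^n$ be its relative coordinates. Then $\hat s_{\rm E}=s(\boldsymbol y)\exp(p\delta\sum_i\lambda_i)$. The polytope $\{\boldsymbol z\in[0,1]^n:\sum_iz_i\le\lceil\sum_i\lambda_i\rceil\}$ contains $\boldsymbol\lambda$ and has binary vertices. Convexity thus gives $\hat s\le\mathrm e^{p\delta}\hat s_{\rm E}$.

The error of the ET is a sum of $n$ independent bounded terms. By Hoeffding's inequality, outside an exponentially small share of the volume,

$$\ln(s/\hat s)\ge(1-\zeta)np\delta^2/12-p\delta.$$

Comparison with (10), for sufficiently small $\zeta$, proves the claim. ■

### 5.2 *The largest error*

The largest error of the ET on this grid is $(1+o(1))np\delta^2/8$. If pointwise domination of the ET is no longer required, the same coding argument gives the best possible worst-case error. The constant reflects the efficiency of sphere coverings, as in the approximation of convex bodies by polytopes [4].

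**THEOREM 5.2** *Over all mixed integer convex relaxations with at most $n\log_2N$ integer variables, the infimum of the largest error is*

$$(1+o(1))\frac{np\delta^2}{4\pi\mathrm e}.$$

*This value is attained asymptotically by formulations of polynomial size whose only nonlinear constraint is (2). The best improvement over the ET on this grid thus tends to the factor $\pi\mathrm e/2\approx4.27$.*

*Proof* Let a relaxation have largest error $\varepsilon$. Lemma 3.2 with $\tau=1$ gives at most $N^n(1+np\Delta)$ classes. Two points of one class satisfy

$$p\sum_i\ln\cosh\frac{\ln x_i-\ln x_i'}2=\ln\frac{s((\boldsymbol x+\boldsymbol x')/2)}{\sqrt{s(\boldsymbol x)s(\boldsymbol x')}}\le\varepsilon+\frac18.$$

If $\Omega$ is the closure of a class in logarithmic coordinates, then $(\Omega-\Omega)/2$ lies in the set in (9), with $\varphi=\ln\cosh$ and $\rho=(\varepsilon+1/8)/(np)$. The Brunn–Minkowski inequality gives $\operatorname{vol}\Omega\le\operatorname{vol}((\Omega-\Omega)/2)$.

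Suppose that $\varepsilon\le(1-\zeta)np\delta^2/(4\pi\mathrm e)$ for a fixed $\zeta\in(0,1)$. The total volume of the classes is then at most

$$(1+np\Delta)\big(\sqrt{1-\zeta}+o(1)\big)^n\Delta^n.$$

For large $N$ and then large $n$ this is less than $\Delta^n$, the volume of the box. This proves the lower bound.

For the upper bound, fix a small $\zeta>0$. By truncating a standard normal variable, choose a bounded $W$ with $\mathbb EW^2\le1$ and differential entropy at least $\frac12\ln(2\pi\mathrm e)-\zeta$. Put

$$\sigma=\frac{\mathrm e^{2\zeta}\delta}{\sqrt{2\pi\mathrm e}},\qquad\rho=\tfrac12(1+\zeta)^3\sigma^2 .$$

Given $x$, let $a$ be the multiple of $\zeta\sigma$ nearest to $\ln x+\sigma W$. Then $|\ln x-a|\le\sigma(|W|+\zeta)$, so $\mathbb E\psi(\ln x-a)\le\rho$ for large $N$, uniformly in $x$. By (8), $\mathbb E(T_a(x)-\rho)\le\ln x$.

Conditionally on $a$, the variable $W$ lies in an interval of length $\zeta$. The entropy of $a$ is therefore at least $\eta=\frac12\ln(2\pi\mathrm e)-\zeta-\ln\zeta$. As $x$ varies, the set $J$ of possible values of $a$ has at most $(1+o(1))\Delta/(\zeta\sigma)$ elements. Hence

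$$\ln|J|-\eta\le\ln N-\zeta+o(1).$$

Apply Lemma 4.3 to the lines $T_a-\rho$, $a\in J$. For large $N$ and then large $n$, the resulting relaxation has at most $n\log_2N$ binary variables. Every line is at least $\ln x-\rho$, so the error is at most

$$np\rho=(1+O(\zeta))\,np\delta^2/(4\pi\mathrm e).$$

Since $\zeta$ was arbitrary, the proof is complete. ■

### 5.3 *Remarks on the scope of the results*

The CET can exceed the cellwise convex envelope because several pieces share a discarded cell, and their minimum need not be convex there. Domination at every point is asserted over the NPT and ET. Over the PPT and the cellwise envelope, it is asserted only at most points, in the setting of Theorem 5.1.

Example 2.3 shows that cells can be discarded already with five variables. The saving in (6), however, is guaranteed only when $n$ is large enough to outweigh the logarithmic term and the grids are fine enough to outweigh the two repeated chords. The general code is chosen at random, and no efficient test of its validity is given.

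The results concern one term. Different terms may use the same code, but the construction gives each its own binary variables, whereas the ET can share them. No claim is made about solution times or about the strength of the formulation when integrality is dropped.

## 6. Conclusions

Theorem 4.4 extends the inequality between the NPT and the ET to a further underestimator on the same regular grid. For fine grids and many variables, it is strictly tighter than the ET on almost all cells and saves almost one binary variable per transformed variable. Under the assumptions of Corollary 4.6, this saving is asymptotically optimal among all mixed integer convex relaxations that are as tight as the ET. For symmetric terms, Section 5 quantifies the gain at typical points and determines the best asymptotic worst-case error. Explicit codes for moderate dimensions, and the sharing of binary variables between terms, remain to be investigated.
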